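\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Adversarial Training with a Rejection Option\\ Has a Computational Threshold at Cost $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a \emph{rejection option} makes adversarially robust learning computationally efficient. The inputs are Gaussian in $\R^d$, the labels are arbitrary, and a test-time attacker moves each input within a norm ball. A mistake costs $1$ and a rejection costs $c<1/2$. The learner must come within $\eta$ of the adversarial risk of the best homogeneous linear classifier that never rejects. Without rejection, we show that this takes $d^{\Omega(1/\eta)}$ resources in the statistical query (SQ) model. With rejection at any cost $c\le1/3$, we give a $\mathrm{poly}(d,1/\eta)$-time algorithm for every norm and every radius. The constant $1/3$ is exact: for every larger cost and every norm, some radius admits no polynomial SQ algorithm. For Euclidean attacks of radius $\varepsilon$, the threshold is exactly $\Pb(|Z|\le\varepsilon)/\Pb(|Z|\le3\varepsilon)$, where $Z$ is standard normal. Above the threshold, our upper and lower bounds both have the exponent $\Theta(\log(1/\eta)/(1-2c)^2)$ on $d$. The polynomial-time guarantee for $c\le1/3$ extends to unknown, symmetric, well-conditioned log-concave inputs.
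\end{abstract}

\section{Introduction}
Adversarial training minimizes the worst-case loss over small perturbations of each input \cite{madry}. When the labels are noisy, this minimization is difficult even for linear classifiers and Gaussian inputs. Known polynomial-time guarantees exceed the optimal adversarial risk by a constant factor or more \cite{zou}.

Kato, Cui and Fukuhara \cite{atro} proposed \emph{adversarial training with a rejection option} (ATRO). The classifier may abstain at a cost $c$, and the attacker may cause either a mistake or a rejection. They proved a generalization bound for a convex surrogate. Their experiments suggest that the total cost of ATRO, rejections included, can be lower than that of ordinary adversarial training. We ask when such a comparison can be guaranteed: \emph{for which costs can an efficient learner with a rejection option match the best robust linear classifier, whatever the labels are?}

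The answer is a sharp threshold. For a standard normal $Z$ and $t>0$, define
\begin{equation}\label{eq:cstar}
c_\star(t):=\frac{\Pb(|Z|\le t)}{\Pb(|Z|\le 3t)} .
\end{equation}
This function is increasing, tends to $1/3$ as $t\to0$, and equals $1/2$ at $t\approx0.63$. For a Euclidean attack of fixed radius $\varepsilon$ with $c_\star(\varepsilon)<1/2$, a fixed cost $c$, and excess risk $\eta$, we prove the following.

\begin{center}
\begin{tabular}{l|l|l}
Rejection cost & Running time & SQ lower bound\\ \hline
$c\le c_\star(\varepsilon)$ & $\mathrm{poly}(d,1/\eta)$ & --\\
$c_\star(\varepsilon)<c<1/2$ & $d^{O(\log(1/\eta)/(1-2c)^2)}\,2^{\mathrm{polylog}(1/\eta)}$ & $d^{\Omega(\log(1/\eta)/(1-2c)^2)}$\\
no rejection & -- & $d^{\Omega(1/\eta)}$
\end{tabular}
\end{center}

We make three contributions. First, we give one algorithm that attains both running times for every attack norm, with no loss in the radius (Theorem~\ref{thm:upper}). It returns a linear classifier with a rejection band. Second, we prove the lower bounds, which hold for arbitrary classifiers and rejection functions (Theorem~\ref{thm:lower}). Third, we show that the polynomial-time guarantee for $c\le1/3$ does not require Gaussian inputs (Theorem~\ref{thm:logconcave}).

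Two lines of earlier work are closest to ours. The first concerns efficient learning of halfspaces with arbitrary labels. Without an attacker, excess risk $\eta$ has SQ complexity $d^{\Omega(1/\eta^2)}$ \cite{dkpz}, while localization gives constant-factor approximations and approximation schemes \cite{abl,daniely,proper}. With an attacker, Zou, Frei and Gu \cite{zou} obtain risk $O(\OPT)$ for $\ell_2$ attacks and lose a dimension-dependent factor for $\ell_\infty$ attacks. Lange and Vasilyan \cite{lv} obtain near-optimal clean error and boundary volume $O(\varepsilon+\eta)$ in time $d^{\tilde O(1/\eta^2)}$. See also \cite{lmv}, and \cite{dkm} for the distribution-free case.

The second line concerns rejection \cite{chow,cortes}. Bousquet and Zhivotovskiy \cite{bz} compare a learner that may reject with the best hypothesis that does not, and show that every cost $c<1/2$ gives fast \emph{statistical} rates. We use their benchmark. Under attacks, rejection has been studied through reductions between detection and classification \cite{tramer}, perturbation-dependent costs \cite{chen}, and calibration of surrogates \cite{shah}. To our knowledge, no earlier work identifies a rejection cost at which the computational complexity of robust learning changes.

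\section{Problem Setting}
The learner receives i.i.d.\ samples $(x,y)$ from a distribution $\mathcal D$ on $\R^d\times\{-1,+1\}$. Except in Theorem~\ref{thm:logconcave}, $x\sim\mathcal N(0,I_d)$. Nothing is assumed about $y$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The letter $C$ denotes an absolute constant that may change between occurrences.

\subsection{Adversarial Attack}
Let $\mathbb B$ be the closed ball of radius $\varepsilon>0$ in an arbitrary norm. The attacker replaces $x$ by any point of $x+\mathbb B$. Define
\[
N(w):=\max_{a\in\mathbb B}\ip wa,\qquad t_-:=\min_{\|w\|=1}N(w),\qquad t_+:=\max_{\|w\|=1}N(w).
\]
For $\ell_2$ attacks, $t_-=t_+=\varepsilon$. For $\ell_\infty$ attacks, $N(w)=\varepsilon\|w\|_1$, $t_-=\varepsilon$ and $t_+=\varepsilon\sqrt d$.

\subsection{Adversarial Risk with a Rejection Option}
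For Borel functions $r,f:\R^d\to\R$ and a cost $c\in(0,1/2)$, the ATRO risk \cite{atro} is
\[
R_c(r,f):=\E\max_{x'\in x+\mathbb B}\Big\{\one[yf(x')\le0]\,\one[r(x')>0]+c\,\one[r(x')\le0]\Big\}.
\]
As in \cite{cortes}, a tie $r(x')=0$ counts only as a rejection. We put $\lambda:=1-2c$. The smallest adversarial risk of a homogeneous linear classifier without rejection is
\[
\OPT:=\min_{\|w\|=1}\Pb\big(y\ip wx\le N(w)\big).
\]
Given $\eta\in(0,1/2]$, the learner must output a pair with
\begin{equation}\label{eq:goal}
R_c(r,f)\le\OPT+\eta .
\end{equation}
The events in the definition of $\OPT$ are halfspaces in the variable $yx$. Hence $O(d/\eta^2)$ samples suffice for \eqref{eq:goal} if time is unlimited, and the difficulty is computational.

\subsection{Models of Computation}
Running times count real arithmetic operations, Gaussian draws, evaluations of $N$, and Euclidean projections onto the convex sets $\mathcal W_t:=\{w:\|w\|\le1,\ N(w)\le t\}$. Approximate projections suffice, and for $\ell_p$ attacks they take polynomial time.

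An SQ algorithm \cite{kearns} has no samples. It adaptively submits functions $q:\R^d\times\{\pm1\}\to[-1,1]$ and receives $\E q(x,y)$ up to an additive \emph{tolerance}. It is polynomial if the number of queries and the inverse tolerance are polynomial in $d$ and $1/\eta$.

\section{The Computational Threshold}
In this section, we explain where \eqref{eq:cstar} comes from and then state the results.

\subsection{Motivation of the Threshold}
Suppose that the attacker can shift $\ip wx$ by $t$. The classifier $w$ then loses every point with $|\ip wx|\le t$. To prevent these mistakes, it must reject the band $|\ip wx|\le2t$. The attacker can push every point with $|\ip wx|\le3t$ into that band. Rejection therefore trades a loss of $1$ on width $t$ for a loss of $c$ on width $3t$. This trade is harmless for all labels exactly when $c\le c_\star(t)$.

A learner that knows the optimal direction only up to distance $\rho$ must pay for that uncertainty. We show that for $c\le c_\star(t)$, some rejection band always saves an amount of order $\rho$. Moments of constant degree then suffice to finish or to move closer. For $c>c_\star(t)$, there are labels for which rejection saves nothing, and a slightly better classifier can hide from all moments of degree $o(\log(1/\eta))$.

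\subsection{Upper and Lower Bounds for Gaussian Inputs}
A \emph{band classifier} is a pair $f(x)=\ip wx$, $r(x)=|\ip wx|-\beta$ with $\beta\ge0$.

\begin{thm}\label{thm:upper}
For every attack norm, radius and cost $c\in(0,1/2)$, the algorithm of Section~\ref{sec:alg} outputs a band classifier satisfying \eqref{eq:goal} with probability at least $0.9$. Its running time and sample size are $d^{O(k)}(1/\eta)^{k^{O(1)}}$, where
\begin{enumerate}
\item[(i)] $k=O(\lambda^{-2}\log(2/\lambda))$ if $c\le c_\star(t_-)$;
\item[(ii)] $k=O(\lambda^{-2}\log(1/\eta))$ otherwise.
\end{enumerate}
In particular, for all $c\le1/3$ the running time is $(d/\eta)^{O(1)}$, with an absolute exponent.
\end{thm}

\begin{thm}\label{thm:lower}
Fix $t>0$ with $c_\star(t)<1/2$, and consider any attack with $t_+=t$. Suppose that either
\begin{enumerate}
\item[(i)] $c_\star(t)<c<1/2$ and $k=\lfloor\log(1/\eta)/(200\lambda^2)\rfloor$; or
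\item[(ii)] rejection is not allowed and $k=\lfloor1/(C\eta)\rfloor$ for a large absolute constant $C$.
\end{enumerate}
Let $\eta$ be sufficiently small in terms of $c$ and $t$, and let $d\ge k^3$. Every SQ algorithm that achieves \eqref{eq:goal} with probability at least $2/3$, for all distributions with Gaussian inputs, makes $2^{\Omega(\sqrt d)}$ queries or uses a tolerance below $3d^{-k/8}$.
\end{thm}

Appendices~\ref{app:upper} and~\ref{app:lower} contain the proofs. Taking $\eta=1/d$ in Theorem~\ref{thm:lower}(i), and using $c_\star(t)\downarrow1/3$ as $t\downarrow0$, gives the following.

\begin{cor}
Fix $c\in(0,1/2)$.
\begin{enumerate}
\item[(a)] For $\ell_2$ attacks of a fixed radius $\varepsilon$, goal \eqref{eq:goal} is achievable in polynomial time if $c\le c_\star(\varepsilon)$, and by no polynomial SQ algorithm otherwise.
\item[(b)] Fix any norm in each dimension, and let the radius be part of the input. Then \eqref{eq:goal} is achievable in polynomial time if $c\le1/3$, and by no polynomial SQ algorithm otherwise.
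\end{enumerate}
\end{cor}

\begin{remark}[Role of the Attacker]
If $\varepsilon=0$, the algorithm can be run with $t=0$. Only the first case in the proof of Lemma~\ref{lem:gain} then occurs, so Theorem~\ref{thm:upper}(i) holds for every $c<1/2$. The hard range of costs below $1/2$ is thus created by the attacker.
\end{remark}

\begin{remark}[Separate Rejection Functions]
ATRO trains the rejection function separately from the classifier. Our algorithm only thresholds the confidence $|f|$, while our lower bound applies to all pairs $(r,f)$, including neural networks. A separate rejection function therefore does not move the threshold.
\end{remark}

\subsection{Beyond Gaussian Inputs}
\begin{thm}\label{thm:logconcave}
Fix $K\ge1$. Suppose that $x$ has an unknown density $e^{-V}$, where $V$ is even, twice continuously differentiable, and $K^{-1}I\preceq\nabla^2V\preceq KI$. For every attack norm, radius and cost $c\le1/3$, a band classifier satisfying \eqref{eq:goal} can be found with probability at least $0.9$ in time $(d/\eta)^{O_K(1)}$.
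\end{thm}
Appendix~\ref{app:logconcave} contains the proof.

\section{Algorithm with Localized Moments}\label{sec:alg}
Since $R_c$ is nondecreasing in $c$, we replace $c$ by $\max(c,1/3)$. Set $\theta:=\lambda/8000$ in case (i) of Theorem~\ref{thm:upper} and $\theta:=\eta$ in case (ii). For large absolute constants $C_1,C_2$, put
\[
U:=\big\lceil C_1\sqrt{\log(1/\theta)}\big\rceil,\qquad k:=2\lceil C_2U^2/\lambda^2\rceil,\qquad\gamma:=k^{-7}.
\]
Then $1/\theta\le e^k$. Divide $[-U,U)$ into $2Uk\le k^2$ half-open intervals of length $1/k$, called \emph{cells}.

Let $h_j$ be the orthonormal Hermite polynomials. Let $H_j(x)$ be the symmetric tensor with $\ip{H_j(x)}{v^{\otimes j}}=h_j(\ip vx)$ for all unit vectors $v$. Write $X:=yx$.

A \emph{run} with margin $t$ starts from $w=0$ and $\rho=1$, and repeats the following steps until $\rho\le\eta^2$.
\begin{enumerate}
\item Choose a cell $I$, a degree $j\in\{1,\dots,k\}$ and $s\in\{-1,0,1\}$, uniformly and independently.
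\item Let $\widehat T$ be the average of $\one[(t-\ip wX)/\rho\in I]\,H_j(X)$ over $n:=\lceil16d^kk^{2k+6}\theta^{-2}\eta^{-4}\rceil$ fresh samples.
\item Draw independent $g_1,\dots,g_{j-1}\sim\mathcal N(0,I_d)$, and form the vector $\zeta:=\widehat T(g_1,\dots,g_{j-1},\cdot)$.
\item Replace $w$ by the projection of $w+s\gamma\rho\,\zeta/\|\zeta\|$ onto $\mathcal W_t$, leaving it unchanged if $s\zeta=0$. Replace $\rho$ by $\rho\sqrt{1-\gamma^2/2}$.
\end{enumerate}
A run has $J=O(k^{14}\log(1/\eta))$ iterations. The algorithm makes $\lceil3\exp(16k^{13}J)\rceil$ runs for each multiple $t$ of $1/\lceil1/\eta\rceil$ in $(0,1]$. Among all visited vectors $w$ and all $\beta\ge0$, it returns the band classifier with the least empirical ATRO risk on a fresh sample.

\begin{remark}[Origin of the Techniques]
The saving of order $1-2c$ from rejecting where two hypotheses disagree is from \cite{bz}. Localization is from \cite{abl,daniely}, and replacing an unknown component by an independent Gaussian is from \cite{proper}. Random steps guided by Hermite tensors on thin slabs were used for Massart noise in \cite{massart}, where a logarithmic exponent also arises. Random contraction is a standard tool in tensor decomposition \cite{mss}. The lower bound combines hidden directions and $L^1$ duality \cite{dks,dkpz} with a weighted form of the transport bound on adversarial risk \cite{bcm}. The steps that produce the threshold are Lemmas~\ref{lem:gain}, \ref{lem:null} and~\ref{lem:planted}.
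\end{remark}

\section{Conclusion}
A rejection option of cost at most $1/3$ lets a polynomial-time learner match the best robust linear classifier under arbitrary label noise. For SQ algorithms, no larger cost does so at all radii. We have not optimized the exponents, and the algorithm is not practical as stated. Our benchmark is homogeneous and does not reject. The corresponding thresholds for multiclass and nonlinear benchmarks are not addressed here.

\section*{Ethics Statement}
The guarantees concern average cost under the stated input and attack models. They do not control how rejections are distributed among groups of people.

\appendix

\section{Gaussian Preliminaries}
The monotonicity of $c_\star$ and its limit at $0$ follow from
\[
\frac1{c_\star(t)}-1=\frac{\int_1^3e^{-t^2(s^2-1)/2}\,ds}{\int_0^1e^{t^2(1-s^2)/2}\,ds}.
\]
For functions, $\|\cdot\|_q$ denotes the $L^q$ norm under the standard Gaussian. For a symmetric tensor $S$ we have $\|\ip{H_j}S\|_2=\|S\|$, and hence $\E\|H_j(x)\|^2\le d^j$. We use the following classical facts. See \cite{janson} for (a) and \cite[Chapter~2]{akhiezer} for (d).

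\begin{prp}\label{prp:facts}
\leavevmode
\begin{enumerate}
\item[(a)] (Hypercontractivity.) A polynomial $Q$ of degree at most $\ell$ satisfies $\|Q\|_q\le(q-1)^{\ell/2}\|Q\|_2$ for $q\ge2$. By H\"older's inequality, it also satisfies $\|Q\|_2\le3^\ell\|Q\|_1$.
\item[(b)] (Cram\'er.) $h_j(s)^2\phi(s)\le1$ for all $j$ and $s$.
\item[(c)] (Mehler.) $\sum_{j\ge0}r^jh_j(s)^2=(1-r^2)^{-1/2}e^{s^2r/(1+r)}$ for $0\le r<1$.
\item[(d)] (Chebyshev--Markov--Stieltjes.) For $a\in\R$ and $\ell\ge1$, there is a polynomial $p\le\one_{(-\infty,a]}$ of degree at most $2\ell$ with $\E p(Z)\ge\Phi(a)-1/\sum_{j\le\ell}h_j(a)^2$.
\item[(e)] (Mills.) $\phi(s)/(1+|s|)\le\Phi(-|s|)\le2\phi(s)$.
\end{enumerate}
\end{prp}

\begin{lmm}\label{lem:moments}
Let $k\ge8$ be even and $a^2\le k/6$. If a random variable $Y$ satisfies $|\E h_j(Y)|\le k^{-j}$ for $1\le j\le k$, then $\Pb(Y\le a)\ge\Phi(a)-C\phi(a)/\sqrt k$.
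\end{lmm}
\begin{proof}
Let $\ell=k/2$, $\delta=3/\ell$ and $r=1-\delta$, so that $a^2\delta\le1$. By Mehler's formula,
\[
\sum_{j\le\ell}h_j(a)^2\ge\sum_jr^{2j}h_j(a)^2-r^\ell\sum_jr^jh_j(a)^2\ge e^{a^2/2}\Big(\frac{e^{-1}}{\sqrt{4\delta}}-\frac{e^{-3}}{\sqrt\delta}\Big)\ge\frac{\sqrt k}{C\phi(a)} .
\]
Thus the polynomial $p$ of Proposition~\ref{prp:facts}(d) has $\|\one_{(-\infty,a]}-p\|_1\le C\phi(a)/\sqrt k$.

Let $p_0=p$ if $a\le0$ and $p_0=p-1$ otherwise. By (e), $\|p_0\|_1\le C\phi(a)$. Interpolation between $L^1$ and $L^2$ and (a) give $\|p_0\|_{1+1/k}\le9\|p_0\|_1$. Hence, for $j\ge1$, the $j$th Hermite coefficient of $p$ has absolute value at most $9\|p_0\|_1\|h_j\|_{k+1}\le C\phi(a)k^{j/2}$. Therefore
\[
\Pb(Y\le a)\ge\E p(Y)\ge\E p(Z)-C\phi(a)\sum_{j\ge1}k^{-j/2}\ge\Phi(a)-C\phi(a)/\sqrt k.\qedhere
\]
\end{proof}

\begin{lmm}\label{lem:contract}
Let $T\ne0$ be a symmetric tensor of order $j$. Suppose that $|\ip T{v^{\otimes j}}|\ge\kappa^j\|T\|$ for a unit vector $v$ and some $\kappa\in(0,1)$. Let $\zeta=T(g_1,\dots,g_{j-1},\cdot)$ with independent standard Gaussian vectors $g_i$. Then $|\ip\zeta v|>\kappa^2\|\zeta\|/2$ with probability at least $\exp(-15j/\kappa^4)$.
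\end{lmm}
\begin{proof}
Normalize $\|T\|=1$. Put $\Sigma_A=I+(A-1)vv^\top$ and $F(A)=\ip T{\Sigma_A^{\otimes j}T}$. The polynomial $F$ has nonnegative coefficients, $F(1)=1$, and its coefficient of $A^j$ is at least $\kappa^{2j}$. Fix $A=\kappa^{-4}$, so that $F(A)\ge A^{j/2}$. Since $s\mapsto\log F(e^s)$ is convex and vanishes at $0$, we get $AF'(A)/F(A)\ge j/2$.

First draw the $g_i$ from $\mathcal N(0,\Sigma_A)$. By the symmetry of $T$,
\[
\mu:=\E\ip\zeta v^2=\frac{F'(A)}j\ge\frac{F(A)}{2A}=\frac{\E\,\zeta^\top\Sigma_A\zeta}{2A}\ge\frac{\E\|\zeta\|^2}{2A}.
\]
So $W=\ip\zeta v^2-\|\zeta\|^2/(4A)$ has $\E W\ge\mu/2>0$. Hypercontractivity gives $\E W_+^2\le\E\ip\zeta v^4\le9^j\mu^2$. By Cauchy--Schwarz, $\Pb(W>0)\ge9^{-j}/4$.

The variable $Y=\sum_i\ip{g_i}v^2/A$ is $\chi^2_{j-1}$, so $\Pb(Y>20j)\le2^{j/2}e^{-5j}\le9^{-j}/8$. On $\{Y\le20j\}$, the standard Gaussian density of $(g_i)$ is at least $e^{-10Aj}$ times the present density. For standard $g_i$, we conclude that $\Pb(W>0)\ge9^{-j}e^{-10Aj}/8\ge e^{-15Aj}$.
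\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Whatever the labels are, $X=yx$ has density at most twice the standard Gaussian density, and $|\ip wX|$ has the law of $\|w\||Z|$. The band classifier $(w,\beta)$ has adversarial loss
\begin{equation}\label{eq:bandloss}
c\,\one[\ip wX-N(w)\le\beta]+(1-c)\,\one[\ip wX-N(w)<-\beta].
\end{equation}
Let $\mathcal R(w)$ be the infimum of its risk over $\beta\ge0$.

Let $w^*$ be a unit vector attaining $\OPT$. It exists because $X$ has a density. If $N(w^*)>1$, then $\OPT\ge\Pb(|Z|\le1)>c=\mathcal R(0)$, and the initial vector suffices. Otherwise, fix a grid value $t\le1$ with $N(w^*)\le t\le N(w^*)+\eta$. Then $w^*\in\mathcal W_t$ and $t\ge t_-$. The density of $\ip{w^*}X$ is at most $1$, so
\[
L:=\Pb(\ip{w^*}X\le t)\le\OPT+\eta .
\]
Call a state $(w,\rho)$ \emph{valid} if $w\in\mathcal W_t$ and $\|w-w^*\|\le\rho\le1$. For a valid state, write
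\[
m:=\ip wX,\qquad u:=(t-m)/\rho,\qquad M:=\E\,\Phi(u),\qquad G:=\E\,\Phi(-|u|).
\]
The number $M$ is the value that $L$ would have if $\ip{w^*-w}X$ were an independent $\mathcal N(0,\rho^2)$ variable. We first show that rejection improves on $M$.

\begin{lmm}\label{lem:gain}
Every valid state satisfies $\mathcal R(w)\le M-\frac\lambda4G-\theta\rho+\eta$.
\end{lmm}
\begin{proof}
Since $N(w)\le t$, the loss \eqref{eq:bandloss} is at most $c\,\one[m\le t+\beta]+(1-c)\,\one[m<t-\beta]$. Average this over $\beta=\rho|Z|$ for an independent $Z$. The average is $2c\,\Phi(u)$ if $u<0$ and $1-2(1-c)\Phi(-u)$ if $u\ge0$. Both equal $\Phi(u)-\lambda\Phi(-|u|)$, so
\begin{equation}\label{eq:narrow}
\mathcal R(w)\le M-\lambda G .
\end{equation}
This proves the lemma when $\theta=\eta$. Now assume $1/3\le c\le c_\star(t_-)$ and $\theta=\lambda/8000$.

\emph{Case $t\le2\rho$.} The event $|m|\le\rho$ has probability at least $\rho/2$ and implies $|u|\le3$. Thus $G\ge\Phi(-3)\rho/2\ge\rho/2000$, and \eqref{eq:narrow} suffices.

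\emph{Case $t>2\rho$.} Here $\rho<1/2$ and $1/2\le\|w\|\le1$. For $\beta=2t$, the above bound on the loss equals
\[
\one[m\le t]-\one[|m|\le t]+c\,\one[|m|\le3t]-c\,\one[-3t\le m<-t].
\]
The first term is at most $\Phi(u)+\Phi(-|u|)$. The two middle terms have nonpositive total expectation, because $c\le c_\star(t_-)\le c_\star(t/\|w\|)$. With $W=\Pb(-3t\le m<-t)$, we obtain
\begin{equation}\label{eq:wide}
\mathcal R(w)\le M+G-cW .
\end{equation}
A point with $t<|m|\le t+\rho$ contributes at least $\Phi(-1)$ to $G$ if $m>0$. It contributes $c\ge\Phi(-1)$ to $cW$ if $m<0$. The density of $|m|$ on $[0,3/2]$ is at least $2\phi(3)$. Hence $G+cW\ge2\Phi(-1)\phi(3)\rho\ge\rho/2000$. Combining \eqref{eq:narrow} and \eqref{eq:wide} with weights $1-\lambda/4$ and $\lambda/4$ gives
\[
\mathcal R(w)\le M-\tfrac\lambda4G-\tfrac\lambda4(G+cW)\le M-\tfrac\lambda4G-\theta\rho.\qedhere
\]
\end{proof}

\begin{lmm}\label{lem:slab}
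For a valid state, an interval $I$ of length at most $1$, and a polynomial $Q$ of degree at most $\ell$,
\[
\E\big[\one[u\in I]\,Q(X)^2\big]\le4(\ell+1)\rho\,\|Q\|_2^2 .
\]
\end{lmm}
\begin{proof}
At the price of a factor $2$, take $X$ to be standard Gaussian. The claim is then immediate if $\rho\ge1/2$. Otherwise $\|w\|\ge1/2$, and $u\in I$ confines $s=\ip wX/\|w\|$ to an interval of length at most $2\rho$. Write $Q=\sum_{i\le\ell}h_i(s)Q_i$, where each $Q_i$ depends only on the component of $X$ orthogonal to $w$. Then $\sum_i\|Q_i\|_2^2=\|Q\|_2^2$. Cauchy--Schwarz and Proposition~\ref{prp:facts}(b) give $\phi(s)\,\E[Q^2\mid s]\le(\ell+1)\|Q\|_2^2$. Integrate over $s$.
\end{proof}

The next lemma shows that, unless $w$ is already good, some localized moment reveals the direction of $w^*-w$.

\begin{lmm}\label{lem:dichotomy}
Let $(w,\rho)$ be valid with $w^*-w=\sigma\rho v$, where $\|v\|=1$ and $1-k^{-2}\le\sigma\le1$. Then either $\mathcal R(w)\le L+\eta$, or there are a cell $I$ and $1\le j\le k$ such that $T:=\E[\one[u\in I]H_j(X)]$ satisfies
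\[
|\ip T{v^{\otimes j}}|\ge\max\big\{k^{-2j}\|T\|,\ \theta\rho\,k^{-k-3}\big\}.
\]
\end{lmm}
\begin{proof}
Let $z=\ip vX$, so that $L=\Pb(\sigma z\le u)$. Call a cell \emph{heavy} if $\Pb(u\in I)\ge\theta\rho/k^3$.

Suppose first that $|\E[h_j(z)\mid u\in I]|>k^{-j}$ for a heavy cell $I$ and some $1\le j\le k$. Then $|\ip T{v^{\otimes j}}|\ge k^{-j}\Pb(u\in I)\ge\theta\rho k^{-k-3}$. Put $Q=\ip{H_j}{T/\|T\|}$. Jensen's inequality, Lemma~\ref{lem:slab} applied to $Q^k$, and hypercontractivity give
\[
\Big(\frac{\|T\|}{\Pb(u\in I)}\Big)^{2k}\le\E[Q(X)^{2k}\mid u\in I]\le4(k^2+1)k^3\theta^{-1}(2k)^{jk}\le k^{2jk}.
\]
The last step uses $1/\theta\le e^k$ and that $k$ is large. Thus $\|T\|\le k^j\Pb(u\in I)$, and the second alternative holds.

Suppose now that there is no such pair $(I,j)$. We compare $L$ with $M$ on three regions.

\emph{Heavy cells.} Let $I=[a,a+1/k)$ be heavy, and put $a'=a-1/k$. If $z\le a'$, then $\sigma z\le a'+(U+1)k^{-2}\le a$. By Lemma~\ref{lem:moments}, for every $b\in I$,
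\[
\Pb(\sigma z\le u\mid u\in I)\ge\Phi(a')-\frac{C\phi(a')}{\sqrt k}\ge\Phi(b)-\frac{C\phi(b)}{\sqrt k}\ge\Phi(b)-\frac\lambda4\Phi(-|b|).
\]
The second step holds because $\phi$ varies by at most a factor $e$ on $[a',a+1/k]$. The third uses Proposition~\ref{prp:facts}(e) and the choice of $C_2$.

\emph{Other cells.} Their total probability is at most $\theta\rho/k\le\theta\rho/2$.

\emph{Tails.} The difference $\Phi(u)-\one[\sigma z\le u]$ is at most $\one[z>u]$ when $u\ge U$, and at most $\Phi(u)$ when $u<-U$. For an integer $i\ge U$, put $\ell=\lfloor i^2/8\rfloor$. Lemma~\ref{lem:slab} with $Q=z^\ell$ and with $Q=1$ gives
\[
\Pb(i\le u<i+1,\ z>i)\le4(\ell+1)\rho\,\frac{(2\ell)^\ell}{i^{2\ell}}\le4(\ell+1)4^{-\ell}\rho,
\qquad \Pb(-i-1\le u<-i)\le4\rho .
\]
Summing over $i$, the tails contribute at most $C\rho\,e^{-U^2/8}$ to $M-L$. This is at most $\theta\rho/2$ by the choice of $C_1$.

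Altogether, $L\ge M-\frac\lambda4G-\theta\rho$. Lemma~\ref{lem:gain} now yields $\mathcal R(w)\le L+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider a run with the margin $t$ fixed above. Its initial state is valid. We claim that, from any valid state with $\mathcal R(w)>L+\eta$, the next state is valid with conditional probability at least $\exp(-16k^{13})$.

Let $\sigma=\|w^*-w\|/\rho$. If $\sigma^2\le1-\gamma^2/2$, the choice $s=0$ suffices. Otherwise Lemma~\ref{lem:dichotomy} applies, and the run selects its pair $(I,j)$ with probability at least $k^{-3}$. We have $\E\|\widehat T-T\|^2\le2d^k/n$ and $\rho>\eta^2$. By Markov's inequality, $\|\widehat T-T\|\le\frac12\theta\rho k^{-k-3}$ with probability at least $1/2$. In that event $\widehat T\neq0$ and
\[
|\ip{\widehat T}{v^{\otimes j}}|\ge\tfrac13k^{-2j}\|\widehat T\|\ge k^{-3j}\|\widehat T\| .
\]
Lemma~\ref{lem:contract} with $\kappa=k^{-3}$ then gives $|\ip\zeta v|>\gamma\|\zeta\|$ with probability at least $\exp(-15k^{13})$. With probability $1/3$, $s$ is the sign of $\ip\zeta v$, and then
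\[
\big\|w+s\gamma\rho\,\zeta/\|\zeta\|-w^*\big\|^2\le\rho^2(\sigma^2-2\sigma\gamma^2+\gamma^2)\le\rho^2(1-\gamma^2).
\]
Projection onto $\mathcal W_t$ does not increase the distance to $w^*$. The claim follows, even if the projection is replaced by a point of $\mathcal W_t$ within distance $\gamma^2\rho/4$ of it.

Thus, with probability at least $\exp(-16k^{13}J)$, a run visits a vector with $\mathcal R(w)\le L+\eta$ or ends with $\|w-w^*\|\le\eta^2$. In the latter case, $\beta=0$ gives
\[
\mathcal R(w)\le\Pb(\ip wX\le t)\le\Pb(\ip{w^*}X\le t+\eta)+\Pb(\eta^2|Z|>\eta)\le L+2\eta .
\]
So, with probability at least $1-e^{-3}$, the list $\mathcal L$ of visited vectors contains one with $\mathcal R(w)\le\OPT+3\eta$.

By \eqref{eq:bandloss} and the Dvoretzky--Kiefer--Wolfowitz inequality, $O(\eta^{-2}\log(2|\mathcal L|))$ fresh samples estimate the risk within $\eta$ for all $w\in\mathcal L$ and all $\beta$, with probability at least $0.99$. For each $w$, sorting finds the best empirical $\beta$. The output has risk at most $\OPT+5\eta$, and we run the algorithm with $\eta/5$ in place of $\eta$. There are $(1/\eta)^{k^{O(1)}}$ iterations in total, each of cost $n(dk)^{O(k)}$. This gives the stated running time.
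\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
In case (ii), we allow rejection at cost $c=1/2$, which only helps the learner. Thus in both cases $c_\star(t)<c\le1/2$ and $0\le\lambda<1/3$. Also $t<1$, since $c_\star(t)\ge\Pb(|Z|\le t)$. Set
\[
\nu:=\phi(2)/2,\qquad\vartheta:=\sqrt{3\eta/\nu}.
\]
All statements below assume that $\eta$ is sufficiently small in terms of $c$ and $t$.

\begin{lmm}\label{lem:witness}
There are a number $u_0\in[1,2\sqrt{\log(1/\eta)}]$ and functions $\psi_u:\R\to[-1,1]$, piecewise constant in $u\in[u_0,u_0+1]$, such that $\E[\psi_u(Z)p(Z)]=0$ for every polynomial $p$ of degree at most $k$, and
\[
\E\big[\psi_u(Z)\,\one[Z>u]\big]\ge\lambda\Phi(-u)+2\vartheta .
\]
\end{lmm}
\begin{proof}
Let $D(u)=\min_{\deg p\le k}\|\one_{(u,\infty)}-p\|_1$. By $L^1$ duality, $D(u)$ is the maximum of $\E[\psi(Z)\one[Z>u]]$ over functions $|\psi|\le1$ orthogonal to these polynomials. Both $D$ and each such expectation are $\frac12$-Lipschitz in $u$. Choosing maximizers on a grid of mesh $\vartheta$, it suffices to prove $D(u)\ge\lambda\Phi(-u)+3\vartheta$ on $[u_0,u_0+1]$.

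Let $R^2\ge20k$. Since $|\E e^{iRZ}h_j(Z)|^2=e^{-R^2}R^{2j}/j!$, the projection of $\sin(R(Z-u))$ onto polynomials of degree at most $k$ has squared norm at most
\[
\Pb(\mathrm{Poisson}(R^2)\le k)\le e^{k-(1-1/e)R^2}.
\]
A minimizing $p$ has $\|p\|_1\le2\Phi(-u)$, and so $\|p\|_2\le2\cdot3^k\Phi(-u)$. Testing $\one_{(u,\infty)}-p$ against this sine gives
\begin{equation}\label{eq:sine}
D(u)\ge\int_0^\infty\sin(Rs)\,\phi(u+s)\,ds-2e^{-R^2/5}\,\Phi(-u).
\end{equation}

In case (i), define $u_0$ by $\lambda\Phi(-u_0-1)=6\vartheta$. Then $u_0^2\sim\log(1/\eta)$ as $\eta\to0$. Put $\omega=1/(3\lambda)>1$ and $R=\omega u_0$, so that $R^2\ge20k$. Substitute $s=r/u$ in \eqref{eq:sine}. By dominated convergence, the right side divided by $\Phi(-u)$ tends, uniformly on $[u_0,u_0+1]$, to
\[
\int_0^\infty\sin(\omega r)e^{-r}\,dr=\frac\omega{1+\omega^2}>\frac1{2\omega}=\frac{3\lambda}2 .
\]
Hence $D(u)\ge\frac32\lambda\Phi(-u)\ge\lambda\Phi(-u)+3\vartheta$.

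In case (ii), $\lambda=0$. Take $u_0=1$ and $R=\phi(2)/(6\vartheta)$, so that $R^2\ge20k$ when the constant in the theorem is large. Two integrations by parts show that the integral in \eqref{eq:sine} is $\phi(u)/R+O(R^{-2})$. Hence $D(u)\ge\phi(2)/(2R)=3\vartheta$.
\end{proof}

\paragraph{The distributions.}
Since $t_+=t$, there is a unit vector $e$ with $te\in\mathbb B$. Put $b=(1-c)/c\ge1$. The assumption $c>c_\star(t)$ says that $b(\Phi(t)-\frac12)<\Phi(3t)-\Phi(t)$. So we can fix $a\in(0,t)$, depending only on $c$ and $t$, with
\begin{equation}\label{eq:room}
b\big(\Phi(t+a)-\tfrac12\big)\le\Phi(3t+a)-\Phi(t+a).
\end{equation}
For small $\eta$ we have $\vartheta(u_0+1)<a$.

For a unit vector $v\perp e$, write $s=\ip ex$ and $z=\ip vx$. The distribution $\mathcal D_v$ has Gaussian inputs and, for $s>0$,
\[
\Pb(y=+1\mid x)=
\begin{cases}
1 & s>t+a,\\
\nu(1-c)\,(1-\psi_u(-z))/\phi(s) & s=t+\vartheta u,\ u\in[u_0,u_0+1],\\
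\nu c\,(1+\psi_u(z))/\phi(s) & s=t-\vartheta u,\ u\in[u_0,u_0+1],\\
0 & \text{otherwise.}
\end{cases}
\]
These values lie in $[0,1]$ because $t+a<2$. For $s<0$, the labels are determined by invariance under the reflection $(x,y)\mapsto(-x,-y)$. The distribution $\mathcal D_0$ is defined in the same way with every $\psi_u$ replaced by $0$.

Call an example \emph{lost} if $ys\le t$ and \emph{safe} otherwise. Since $\E\psi_u(Z)=0$, the lost examples have the same probability $L_0$ under $\mathcal D_0$ and under every $\mathcal D_v$.

\begin{lmm}\label{lem:null}
Under $\mathcal D_0$, every pair $(r,f)$ has $R_c(r,f)\ge L_0$.
\end{lmm}
\begin{proof}
Under $\mathcal D_0$, the pair $(s,y)$ is independent of the component of $x$ orthogonal to $e$. We condition on that component. Take two examples with opposite labels whose values of $s$ differ by at most $2t$. The attacker can move both to their midpoint, where $(r,f)$ either rejects or errs on at least one of them. Their adversarial losses $\ell,\ell'$ therefore satisfy
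\begin{equation}\label{eq:pair}
\ell+b\,\ell'\ge\min\{c+bc,\ 1,\ b\}=1 .
\end{equation}
It suffices to match each unit of lost mass with $b$ units of safe mass in this way, without using any safe mass twice. Integrating \eqref{eq:pair} then proves the lemma. Up to reflection, there are two kinds of lost examples.

The first kind has $y=-1$ and $0<s\le t+a$, with density at most $\phi(s)$. The function
\[
s\mapsto\Phi(s+2t)-\Phi(t+a)-b\big(\Phi(s)-\tfrac12\big)
\]
is decreasing for $s\ge0$, and it is nonnegative at $s=t+a$ by \eqref{eq:room}. Hence the equation $\Phi(\pi(s))=\Phi(t+a)+b(\Phi(s)-\frac12)$ defines a point with $s\le t+a<\pi(s)\le s+2t$. Match $(s,-1)$ with $(\pi(s),+1)$. The map $\pi$ carries $b\,\phi(s)\,ds$ to the Gaussian measure on a subinterval of $(t+a,\infty)$. All labels there are $+1$, so enough safe mass is available.

The second kind has $y=+1$ and $s=t-\vartheta u$, with density $\nu c$. Match it with $(-t-\vartheta u,-1)$. This example is safe, lies at distance $2t$, and has density $\nu(1-c)=b\nu c$.

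Match the reflected examples by reflection. The four sets of safe examples used are disjoint.
\end{proof}

\begin{lmm}\label{lem:planted}
Under every $\mathcal D_v$, we have $\OPT\le L_0-3\eta$.
\end{lmm}
\begin{proof}
The vector $w=e+\vartheta v$ has $N(w)\le t\sqrt{1+\vartheta^2}\le t+\vartheta^2$. By scale invariance, $\OPT\le\Pb(E)$ for the event $E=\{y(s+\vartheta z)\le t+\vartheta^2\}$. Moreover,
\[
\Pb(E)-L_0=\Pb(\text{safe},E)-\Pb(\text{lost},E^c).
\]
Safe examples with $|s|>t+a$ contribute at most $\Phi(\vartheta-a/\vartheta)\le\nu\vartheta^2$.

Write $d_u=\E[\psi_u(Z)\one[Z>u]]$. An example with $y=+1$ and $s=t+\vartheta u$ is in $E$ exactly when $-z\ge u-\vartheta$. One with $y=+1$ and $s=t-\vartheta u$ is in $E^c$ exactly when $z>u+\vartheta$. Since $0\le(1\pm\psi_u)\phi\le1$,
\begin{align*}
\E\big[(1-\psi_u(Z))\one[Z\ge u-\vartheta]\big]&\le\Phi(-u)-d_u+\vartheta,\\
\E\big[(1+\psi_u(Z))\one[Z>u+\vartheta]\big]&\ge\Phi(-u)+d_u-\vartheta .
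\end{align*}
Weight these by $\nu(1-c)$ and $\nu c$, and include the reflected examples. By Lemma~\ref{lem:witness},
\[
\Pb(E)-L_0\le\nu\vartheta^2+2\nu\vartheta\int_{u_0}^{u_0+1}\big(\lambda\Phi(-u)-d_u+\vartheta\big)\,du\le-\nu\vartheta^2=-3\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By random sampling and a union bound, $e^\perp$ contains a set $\mathcal V$ of $2^{\Omega(\sqrt d)}$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. Let $\xi_v(x)$ be the difference between the values of $\Pb(y=+1\mid x)$ under $\mathcal D_v$ and $\mathcal D_0$. Then $\xi_v(x)=\xi(s,\ip vx)$, where $|\xi|\le1$ and each $\xi(s,\cdot)$ is orthogonal to polynomials of degree at most $k$. Expanding in Hermite polynomials gives $|\E\xi_v\xi_{v'}|\le|\ip v{v'}|^{k+1}\le d^{-k/4}$ for distinct $v,v'\in\mathcal V$.

Put $\tau=3d^{-k/8}$. For small $\eta$, the condition $d\ge k^3$ implies $\tau\le\eta$. The expectations of a query $q$ under $\mathcal D_v$ and $\mathcal D_0$ differ by $\E[\xi_v(x)(q(x,1)-q(x,-1))]$. If this exceeds $\tau$ in absolute value for $m$ vectors of $\mathcal V$, then Cauchy--Schwarz gives $m^2\tau^2\le4(m+m^2d^{-k/4})$. Hence $m\le d^{k/4}$.

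Consider an algorithm making $Q$ queries of tolerance at least $\tau$. Let the oracle return the expectation under $\mathcal D_0$ whenever that answer is admissible. Fix the randomness of the algorithm and run it with the answers of $\mathcal D_0$. Regard the adversarial loss of its output as one more query. For all but $(Q+1)d^{k/4}$ vectors $v\in\mathcal V$, the algorithm has the same output under $\mathcal D_v$, and this output has risk at least
\[
L_0-\tau\ge\OPT+2\eta
\]
by Lemmas~\ref{lem:null} and~\ref{lem:planted}. Success probability $2/3$ for every $v$ therefore requires $(Q+1)d^{k/4}\ge\frac23|\mathcal V|$. Since $k\le d^{1/3}$, we get $Q=2^{\Omega(\sqrt d)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:logconcave}}\label{app:logconcave}
We may take $c=1/3$. In this appendix, constants depend on $K$, and $L^2$ norms refer to the law of $x$. We follow Appendix~\ref{app:upper} and replace each use of Gaussianity.

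By \cite{bl}, the law of $x$ satisfies the Poincar\'e inequality $\mathrm{Var}\,Q\le K\,\E\|\nabla Q\|^2$, and each unit projection $s=\ip ex$ has a density $e^{-V_1}$ with $V_1''\ge1/K$. Also $V_1''=\E[\partial_e^2V\mid s]-\mathrm{Var}(\partial_eV\mid s)\le K$. This density is therefore even and unimodal, and
\begin{equation}\label{eq:density}
C^{-1}e^{-Ks^2/2}\le e^{-V_1(s)}\le Ce^{-s^2/(2K)} .
\end{equation}
Since $V$ is even, $X=yx$ has density at most $2e^{-V}$.

Put $t_0=\sqrt{2K}$. If $N(w^*)>t_0$, Chebyshev's inequality gives $\OPT\ge1/2$, and rejecting everything suffices. We therefore use a grid of margins in $(0,t_0]$. By \eqref{eq:density}, $L\le\OPT+C\eta$.

\paragraph{The saving from rejection.}
Consider a valid state with $w^*-w=\sigma\rho v$, where $\|v\|=1$. Let $F$ be the distribution function of $\ip vx$, and define $M$ and $G$ with $F$ in place of $\Phi$. The derivation of \eqref{eq:narrow} uses only that $F$ is symmetric and continuous. That of \eqref{eq:wide} also uses $\frac13\Pb(|m|\le3t)\le\Pb(|m|\le t)$, which holds by unimodality.

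If $t\le2t_0\rho$, the event $|m|\le\rho$ and \eqref{eq:density} give $G\ge\rho/C$. Otherwise $\rho<\min(1/2,t)$, and the event $t<|m|\le t+\rho$ gives $G+cW\ge\rho/C$. As in Lemma~\ref{lem:gain}, there is a constant $\theta>0$ such that
\begin{equation}\label{eq:gaingeneral}
\mathcal R(w)\le M-\theta\rho .
\end{equation}

\paragraph{The tensors.}
We replace $H_j$ by the Appell tensors
\[
A_j(x):=\nabla_\xi^j\,\big(e^{\ip\xi x}/\Lambda(\xi)\big)\big|_{\xi=0},\qquad\Lambda(\xi):=\E e^{\ip\xi x}.
\]
Such polynomials were used with the Poincar\'e inequality in \cite{liuli}. For $j\ge1$ and a symmetric tensor $S$, we have $\E A_j(x)=0$ and $\partial_i\ip{A_j}S=j\ip{A_{j-1}}{S_i}$, where $S_i$ is the $i$th slice of $S$. Induction with the Poincar\'e inequality gives
\[
\E\ip{A_j}S^2\le K\,\E\|\nabla\ip{A_j}S\|^2\le K^j(j!)^2\|S\|^2 .
\]
For a polynomial $Q$ and a unit vector $e$, integration along lines parallel to $e$ gives
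\[
\int_{\ip ex=s}|Q|e^{-V}\le\E|\partial_eQ|+\E|Q\,\partial_eV|\le\|\nabla Q\|_2+\sqrt K\|Q\|_2,
\]
because $\E(\partial_eV)^2=\E\,\partial_e^2V\le K$. The two cases in the proof of Lemma~\ref{lem:slab} now show that, for intervals $I$ of length at most $1$,
\begin{equation}\label{eq:slabgeneral}
\E\big[\one[u\in I]\,|Q(X)|\big]\le C\rho\,(\|Q\|_2+\|\nabla Q\|_2).
\end{equation}
In particular, $T=\E[\one[u\in I]A_j(X)]$ satisfies $\|T\|\le C_j\rho$, where $C_j$ depends only on $j$ and $K$.

\paragraph{The moment comparison.}
We have $\ip{A_j(x)}{v^{\otimes j}}=a_j(\ip vx)$. Here $a_j$ is monic of degree $j$, has mean zero under $F$, and has coefficients that are polynomials in the moments of $F$. Let $\omega_k$ be the supremum of $|\Pb(Y\le s)-F(s)|$ over all $s$, all $F$ with a density obeying \eqref{eq:density}, and all $Y$ with $|\E a_j(Y)|\le1/k$ for $1\le j\le k$.

We claim that $\omega_k\to0$. Otherwise, take pairs $(F_k,Y_k)$ whose discrepancy stays bounded away from zero. By \eqref{eq:density}, a subsequence of $F_k$ converges, uniformly and in all moments, to a continuous sub-Gaussian law $F_\infty$. Induction on $j$ shows that $\E Y_k^j$ converges to the $j$th moment of $F_\infty$. That law is determined by its moments. So the distribution functions of $Y_k$ also converge uniformly to $F_\infty$, a contradiction.

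\begin{proof}[Proof of Theorem~\ref{thm:logconcave}]
Define cells and heavy cells as before, for constants $U$ and $k$ to be chosen, and assume $\sigma\ge1-k^{-2}$. Write $z=\ip vX$. Suppose that $|\E[a_j(z)\mid u\in I]|\le1/k$ for all heavy cells and all $1\le j\le k$. We repeat the three estimates of Lemma~\ref{lem:dichotomy}.

On a heavy cell $[a,a+1/k)$, the conditional probability of $\sigma z\le u$ is at least $F(a-1/k)-\omega_k$. The function $F$ is $C$-Lipschitz, and the cells have total probability at most $CU\rho$ by \eqref{eq:slabgeneral}. The other cells have probability at most $\theta\rho/k$. For the tails, \eqref{eq:slabgeneral} with $Q=z^2$ and $Q=1$ gives the bound $C\rho\sum_{i\ge U}i^{-2}$. Hence
\[
M-L\le C\rho\,\big(U(\omega_k+1/k)+1/U\big).
\]
Choose $U$, and then $k$, so that the right side is at most $\theta\rho$. Then \eqref{eq:gaingeneral} gives $\mathcal R(w)\le L$.

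Consequently, if $\mathcal R(w)>L$, some cell and degree satisfy $|\ip T{v^{\otimes j}}|\ge\theta\rho/k^4$. Since $\|T\|\le C_j\rho$, this is at least $3\kappa\max(\|T\|,\rho)$ for a constant $\kappa\in(0,1/3)$.

Each entry of $T$ is a fixed polynomial in boundedly many of the expectations $\E x^\alpha$ and $\E[\one[u\in I]X^\alpha]$, $|\alpha|\le k$. The underlying variables have bounded second moments. By Chebyshev's inequality and a union bound, $Cd^{2k}/\rho^2$ samples give a symmetric plug-in estimate with $\|\widehat T-T\|\le\kappa\rho$, with probability at least $1/2$. This estimate satisfies the hypothesis of Lemma~\ref{lem:contract}.

Run the algorithm with these estimates and $\gamma=\min(\kappa^2/2,1/k)$. As in the proof of Theorem~\ref{thm:upper}, each step from a valid state with $\mathcal R(w)>L$ preserves validity with at least constant probability. A run now has $O(\log(1/\eta))$ steps. By \eqref{eq:density}, a valid final state has $\mathcal R(w)\le L+C\eta$. Thus $(1/\eta)^{O_K(1)}$ runs and the same selection step give risk at most $\OPT+C\eta$ with probability at least $0.9$. Rescaling $\eta$ completes the proof.
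\end{proof}

\end{document}
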